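# Additive Manifold Regularization: Spike-free Limits and an Exact Threshold on Sparse Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Laplacian regularization is meant to spread a few labels over many unlabeled points. In intrinsic dimension $d\ge2$ its large-data limit is ill-posed, because narrow spikes fit the labels at no cost. This paper shows that additive models remove this degeneracy without any change to the graph or its penalty. On a generic closed manifold in $\mathbb R^p$, the Dirichlet energy of an additive function controls its values, up to a constant, everywhere except at exactly $2p$ points. One pairwise interaction brings the spikes back. We then determine when the graph estimator reaches the well-posed limit. With $n$ unlabeled points, bandwidth $h\to0$ and an order-$m$ Sobolev penalty of weight $\lambda\to0$, it does so if and only if
$$\lambda\,(\nu^{2m-2}+h^2\nu^{2m})\to\infty,\qquad \nu=\max\{1,\min\{n^2h^d,h^{-2}\}\}.$$
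Connectivity plays no role. Bandwidths almost as small as $n^{-2/d}$ are admissible, although nearly every vertex then has no neighbor within distance $h$. The convergence result also covers the sparse additive model underlying S²MAM.

## 1 Introduction

Manifold regularization adds a graph Laplacian penalty to a kernel method (Belkin et al., 2006). Zhang et al. (2026) combine it with additive models and variable masks in S²MAM, where additivity serves interpretation and variable selection. Their generalization bound lets the number of labels grow and the graph penalty vanish. It therefore does not describe what the graph does to a fixed set of labels.

For unrestricted functions the answer is discouraging. Points have zero capacity in dimension $d\ge2$, so the labels can be interpolated with vanishing Dirichlet energy (Nadler et al., 2009). An additive function cannot obviously do this, since a spike in one variable raises a whole level set. On a manifold, however, the $p$ variables are functionally dependent, and large components might cancel everywhere except near one point. This leads to two questions.

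> Does additivity alone make Laplacian regularization well-posed on a manifold? If so, exactly which graphs and kernel penalties lead to the well-posed limit?

There are three obstacles. 1) The design is singular, so a lower bound on the joint density cannot be used to separate the components. 2) A finite graph does not detect all fine oscillations. 3) Below the connectivity scale, the usual discrete-to-continuum compactness fails.

**Table 1.** Continuum limits of graph regularization for $d\ge2$.

| Method | Graph penalty | Fixed number of labels | Allows $nh^d\to0$ |
|---|---|---|---|
| Laplacian (Calder et al., 2023) | standard | ✗ | ✗ |
| $r$-Laplacian (Slepčev and Thorpe, 2019) | power $r>d$ | ✓ | ✗ |
| Reweighting (Calder and Slepčev, 2020) | singular near labels | ✓ | ✗ |
| Additive kernel model (this paper) | standard | ✓ | ✓ |

### 1.1 Contribution

- *Well-posedness.* Under a generic condition we identify exactly where an additive function can form a spike. The limit problem has a unique nonconstant solution in every dimension (Theorem 3.3).
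- *An exact threshold.* We give a necessary and sufficient condition for convergence to that solution. It holds for every bandwidth sequence $h\to0$ and has no logarithmic gap (Theorem 3.5).
- *Sparse graphs.* For the basic model of S²MAM with $h=n^{-a}$, convergence holds for $0<a<2/d$ and fails for $a>2/d$ (Corollary 3.7). Connectivity would require $a<1/d$.

### 1.2 Comparisons with Earlier Work

*Laplacian learning with few labels.* Nadler et al. (2009) found the degeneracy and noted that it is absent in dimension one. Slepčev and Thorpe (2019) proved that, above the connectivity scale, the constrained $r$-Laplacian is well-posed if $nh^r\to0$ and degenerate if $nh^r\to\infty$. Their observation that a graph underprices spikes narrower than its bandwidth underlies one branch of our threshold. Calder et al. (2023) located the corresponding label rate $h^2$ for the standard Laplacian. Other remedies change the weights or the equation (Calder and Slepčev, 2020; Calder et al., 2020).

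*Kernel methods with Laplacian penalties.* Hein (2006) proved uniform convergence of graph energies on Hölder balls. Cabannes et al. (2021) avoid the curse of dimensionality by replacing the graph with ambient gradients in a smooth kernel space. Such smoothness constraints prevent spikes while they remain in force. Here the kernel penalty vanishes, and the limit is still well-posed.

*Additive models.* Graph-based additive models go back to Culp et al. (2009). Components are usually separated using a positive joint density (Stone, 1985) or hidden Gaussian structure (Guo and Zhang, 2022). We use a local form of marginal integration (Linton and Nielsen, 1995), with a compact-operator argument in the tradition of Breiman and Friedman (1985).

*Proof techniques.* Smoothing at the bandwidth scale is standard (García Trillos et al., 2020). Our sampling lemma adapts the golfing scheme of Gross (2011). Mourtada and Rosasco (2022) obtain related logarithm-free bounds for ridge regression by a different method.

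## 2 Semi-supervised Additive Models

### 2.1 The Graph Estimator

The input space is $\mathcal X=M\times[0,1]^q\subset\mathbb R^p$, of dimension $d\ge2$. Here $M\subset\mathbb R^{p-q}$ is a smooth, compact, connected submanifold without boundary, of dimension at least two. The $q\ge0$ cube variables model appended noisy variables. We also allow $M$ to be absent, which gives the classical design $[0,1]^p$. The $j$-th variable is denoted $x_j$.

The labeled pairs $(z_i,y_i)_{i\le l}$ are fixed. The unlabeled points $X_1,\dots,X_n$ are independent, with a continuous positive density $\rho$ on $\mathcal X$.

Fix an integer $m\ge1$ and a compact interval $I$ containing the range of every variable. For $f=(f_1,\dots,f_p)\in\mathcal H=H^m(I)^p$, write
$$f(x)=\sum_j f_j(x_j),\qquad R(f)=\sum_j\|f_j\|_{H^m(I)}^2,\qquad \mathcal L(f)=\frac1l\sum_i(y_i-f(z_i))^2 .$$
With $W(x,y)=e^{-|x-y|^2/h^2}$, the normalized Laplacian penalty is
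$$E_n(f)=\frac1{n(n-1)h^{d+2}}\sum_{i\ne k}W(X_i,X_k)\,(f(X_i)-f(X_k))^2 .$$
For fixed $\gamma>0$, the estimator is
$$\hat f_n=\arg\min_{f\in\mathcal H}J_n(f),\qquad J_n=\mathcal L+\gamma E_n+\lambda R. \tag{1}$$
Throughout, $h=h_n$ and $\lambda=\lambda_n$ are positive and tend to zero. The words "edge" and "connected" refer to pairs within distance $h$.

### 2.2 The Continuum Model

Let $\mathcal A$ be the closure of the smooth additive functions in $H^1(\mathcal X)$. Define
$$E(F)=\sigma\int_{\mathcal X}|\nabla F|^2\rho^2,\qquad \sigma=\pi^{d/2}/2,\qquad J=\mathcal L+\gamma E .$$
Functions in $H^1(\mathcal X)$ have no point values in general. The first task is to show that $J$ makes sense on $\mathcal A$.

## 3 Theoretical Assessments

All proofs are in the Appendix.

### 3.1 Well-posedness Analysis

**Assumption 3.1.** If $M$ is present, its variables satisfy two conditions.

1. Each $x_j$ is a Morse function on $M$ and attains its minimum $a_j^-$ and maximum $a_j^+$ at single points. These $2(p-q)$ *poles* are distinct.
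2. Each level set $\{x_j=t\}$ with $a_j^-<t<a_j^+$ contains a point where $dx_j\wedge dx_i\neq0$ for all $i\ne j$.

Round spheres $S^k\subset\mathbb R^{k+1}$, $k\ge2$, satisfy this assumption. So does a residual set of embeddings of any $M$ (Appendix A.3). Let $P=\{\text{poles}\}\times[0,1]^q$ and $\mathcal X^\circ=\mathcal X\setminus P$.

**Assumption 3.2.** The $y_i$ are not all equal. The $z_i$ lie in $\mathcal X^\circ$, and their first coordinates $t_1,\dots,t_l$ are distinct regular values of $x_1$.

The condition on the $z_i$ holds almost surely if they are drawn from $\rho$.

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2:*

*(i) Every $F\in\mathcal A$ has a continuous representative on $\mathcal X^\circ$. For each compact $\mathcal K\subset\mathcal X^\circ$,*
$$|F(x)-F(y)|^2\le C_{\mathcal K}\,|x-y|\,E(F),\qquad x,y\in\mathcal K .$$

*(ii) $J$ has a unique minimizer $f_*$ in $\mathcal A$, and $f_*$ is not constant.*

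*(iii) If $x\in P$, there are smooth additive functions equal to $1$ at $x$ with arbitrarily small $H^1$ norm. Smooth functions of two variables $(x_i,x_j)$ do the same at every point where that pair takes a regular value.*

**Remark 3.4.** Part (iii) shows that additivity is the cause of well-posedness. Suppose a term $f_{12}(x_1,x_2)$, with a Sobolev penalty of order at least two, is added to (1), and the labels lie at regular values of this pair. Then $\mathbb E\min J_n\to0$, however slowly $\lambda\to0$.

### 3.2 Convergence Threshold Analysis

The expected number of edges has order $N=n^2h^d$. Define
$$\nu=\max\{1,\min\{N,h^{-2}\}\},\qquad \Psi(D)=D^{2m-2}+h^2D^{2m},\qquad \Lambda_n=\Psi(\nu).$$

**Theorem 3.5.** *Under Assumptions 3.1 and 3.2:*

*(a) If $\lambda\Lambda_n\to\infty$, then $\hat f_n(x^{(n)})\to f_*(x)$ in probability for every deterministic sequence $x^{(n)}\to x\in\mathcal X^\circ$.*

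*(b) Otherwise, $(\hat f_n(z_i))_{i\le l}$ does not converge in probability to $(f_*(z_i))_{i\le l}$.*

*(c) If $\lambda\Lambda_n\to0$, then both $\mathcal L(\hat f_n)$ and $E_n(\hat f_n)$ tend to zero in probability.*

*(d) If $Nh^2\to0$ and $\liminf\lambda\Lambda_n>0$, then $\hat f_n(x^{(n)})-\hat f_n(x)\to0$ in probability for every sequence as in (a).*

**Remark 3.6.** The quantity $\Lambda_n$ is the Sobolev cost of fitting the labels while hiding from the graph. When $Nh^2\gtrsim1$, this is done by a ridge of width about $h^2$ around each label. When $Nh^2\to0$, it is cheaper to perturb a smooth interpolant so that it takes equal values at the two ends of most edges. Part (d) shows that this second mechanism is different: at the critical order the estimator fails to converge to $f_*$, but has no spikes at the labels.

The basic model of S²MAM uses a group penalty on kernel coefficients. Let $k$ be a Gaussian kernel of fixed width on $\mathbb R$. Expand $f_j$ in translates of $k$ centered at the $j$-th coordinates of all $l+n$ inputs, with coefficient vector $\alpha^{(j)}$. Let $\tilde f_n$ minimize
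$$\mathcal L(f)+\lambda_1\sum_j\|\alpha^{(j)}\|_2+\frac{\lambda_2}{(l+n)^2}\mathbf f^T\boldsymbol L\mathbf f,\qquad \lambda_2=\frac{2\gamma(l+n)^2}{n(n-1)h^{d+2}}. \tag{2}$$
Here $\boldsymbol L$ is the graph Laplacian and $\mathbf f$ is the vector of predictions on all inputs. This choice of $\lambda_2$ keeps the graph term of order one.

**Corollary 3.7.** *Let Assumptions 3.1 and 3.2 hold. If $\lambda_1^2/n\to0$ and $\Lambda_n\lambda_1^2/n\to\infty$ for some $m$, then $\tilde f_n$ converges to $f_*$ as in Theorem 3.5(a). In particular, take $\lambda_1=n^{-\Delta}$ with $\Delta>-1/2$, and $h=n^{-a}$. Convergence holds for $0<a<2/d$ and fails for $a>2/d$.*

## 4 Worked Examples

*Power-law tuning.* Let $h=n^{-a}$ and $\lambda=n^{-b}$ with $a,b>0$. Then (1) converges to $f_*$ exactly when $b<b_*$, where $b_*$ is given in Table 2.

**Table 2.** The critical exponent.

| Bandwidth exponent | $b_*$ |
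|---|---|
| $0<a\le 2/(d+2)$ | $(4m-2)a$ |
| $2/(d+2)\le a\le 2/(d+1)$ | $2m(2-ad)-2a$ |
| $2/(d+1)\le a\le 2/d$ | $(2m-2)(2-ad)$ |
| $a\ge 2/d$ | $0$ |

For $d\ge3$, nothing changes at the connectivity exponent $1/d$. The weakest kernel penalty is allowed at $a=2/(d+2)$, on a disconnected graph.

*A sphere.* On $S^{10}\subset\mathbb R^{11}$, take $m=2$ and $h=n^{-1/6}$. The $n$ points span only about $n^{1/3}$ edges. Yet a vanishing $\lambda$ gives convergence to $f_*$ if and only if $n\lambda\to\infty$.

*Noisy variables.* Each cube variable raises $d$ by one, and masking it lowers $d$ again. Such variables can change $f_*$. They do not change the threshold as long as $n^2h^{\dim M+q+2}\ge1$.

## 5 Conclusion

Additivity makes the standard Laplacian penalty well-posed with finitely many labels, and the limit is reached exactly when $\lambda\Lambda_n\to\infty$. The results are asymptotic, with $l$ and $p$ fixed. They do not give rates or identify the limit at the critical order. For the group penalty (2), the condition on $\lambda_1$ is only shown to be sufficient.

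## Appendix A. Proof of Theorem 3.3

For small $\tau>0$, set $I_j^\tau=[a_j^-+\tau,a_j^+-\tau]$ for manifold variables and $I_j^\tau=[0,1]$ for cube variables. Let
$$U=U_\tau=\{x\in\mathcal X:x_j\in I_j^\tau\text{ for all }j\}.$$
The removed sets $\{x_j<a_j^-+\tau\}$ and $\{x_j>a_j^+-\tau\}$ are called *caps*. By the Morse lemma, they are products of the cube with smooth discs whose closures are disjoint. Thus $U_\tau$ is connected, and these sets exhaust $\mathcal X^\circ$.

We write $E^U$ for the energy on $U$, and $Sf=\sum_jf_j(x_j)$ when a tuple must be distinguished from its sum. Norms of tuples are taken on the intervals $I_j=I_j^\tau$. A quadratic form and its bilinear form share a symbol. Constants $C$ may depend on $U$ and the fixed data, but not on $n,h,\lambda$.

The coarea formula gives
$$\int_V|\nabla(g\circ x_j)|^2\le\omega(V)\int_{x_j(V)}|g'|^2,\qquad \omega(V)=\sup_{j,t}\operatorname{area}(V\cap\{x_j=t\}). \tag{3}$$
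In local normal form, the level sets are hyperplanes or quadrics. Since $\dim M\ge2$, we have $\omega(\mathcal X)<\infty$ and $\omega(\mathcal X\setminus U_\tau)\to0$ as $\tau\to0$.

### A.1 Recovering the Components

**Lemma A.1.** *For all small $\tau$ there is a bounded linear map $A:L^2(U)\to\bigoplus_jL^2(I_j)$, also bounded between the corresponding $H^1$ spaces, such that*
$$ASf=f+Kf\qquad\text{whenever } f\in\textstyle\bigoplus_jL^2(I_j)\text{ and }Sf\in L^2(U).$$
*Here $K$ is a matrix of integral operators with smooth kernels.*

*Proof.* Fix $j$ and $t_0\in I_j$. Choose a point with $x_j=t_0$ and $dx_j\wedge dx_i\ne0$ for all $i\ne j$, with every cube variable other than $x_j$ equal to $1/2$. For a manifold variable, Assumption 3.1 provides it. For a cube variable, use a point of $M$ that is critical for no variable.

Around this point, take a small chart $(t,v)\in T\times B$ of $M\times\mathbb R^q$ with $t=x_j$, such that transversality holds on its closure.

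We can arrange that the part of each chart with $t\in I_j$ lies in $U$. Fix $\tau_*$ for which the closed caps are disjoint. Finitely many charts cover the levels in $I_j^{\tau_*}$. Their closures avoid the poles of the other variables, and hence avoid the $\tau$-caps of those variables for small $\tau$. For each remaining level, choose the chart inside a $\tau_*$-cap of $x_j$.

Take a finite subcover $\{T_k\}$ of $I_j$ and a smooth partition of unity $\theta_k$ on $I_j$ subordinate to it. Choose $\chi_k\in C_c^\infty(B_k)$ with integral one. Evaluating the $k$-th term in the $k$-th chart, define
$$(AF)_j(t)=\sum_k\theta_k(t)\int F(t,v)\chi_k(v)\,dv .$$
Cauchy–Schwarz and differentiation under the integral give both boundedness claims.

This average returns $f_j$ when $F=f_j(x_j)$. For $i\ne j$, the map $(t,v)\mapsto(t,x_i)$ is a submersion. It therefore pushes $\theta_k\chi_k\,dt\,dv$ forward to a smooth compactly supported density. The sum of these densities is the kernel of $K_{ji}$, and $K_{jj}=0$. ∎

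Let $Z=Z_\tau$ be the space of $L^2$ tuples with $Sf=0$ almost everywhere on $U$. Its elements satisfy $f=-Kf$, so $Z$ is finite-dimensional and consists of smooth tuples.

For $f\in\mathcal H$, let $c$ be the mean of $Sf$ on $U$. Let $f^\circ$ be the $L^2$ projection of $(f_1-c,f_2,\dots,f_p)$ onto $Z^\perp$.

**Lemma A.2.** *With $F=Sf-c=Sf^\circ$ on $U$,*
$$f^\circ=AF-Kf^\circ,\qquad \|f^\circ\|_{L^2}\le C\|F\|_{L^2(U)},\qquad \|f^\circ\|^2_{H^1}\le CE^U(F),\qquad \|f^\circ\|_{H^m}^2\le CR(f).$$

*Proof.* The identity is Lemma A.1. If the first inequality failed, there would be unit vectors $g^{(k)}\perp Z$ with $Sg^{(k)}\to0$ in $L^2(U)$. Since $g^{(k)}=ASg^{(k)}-Kg^{(k)}$ and $K$ is compact, a subsequence converges in $L^2$ and almost everywhere to a unit vector $g\perp Z$. Each $x_j$ has an absolutely continuous distribution, so $Sg=0$ almost everywhere. This is a contradiction.

The second inequality follows from the identity, the first inequality and the Poincaré inequality on $U$. The third holds because $c^2\le CR(f)$ and $Z$ is a finite-dimensional space of smooth tuples. ∎

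**Lemma A.3.** *Given $\eta>0$, the following holds for all small $\tau$. Every smooth additive $f$ agrees on $U_\tau$ with some $F\in\mathcal A$ such that $E(F)\le(1+\eta)E^{U_\tau}(f)$.*

*Proof.* Fix a small $\tau_0$. The restrictions of $Z_\tau$ to the intervals $I_j^{\tau_0}$ are subspaces of $Z_{\tau_0}$ that decrease as $\tau\downarrow0$. They are therefore constant for $\tau\le\tau_1$, for some $\tau_1\le\tau_0$.

Apply Lemma A.2 on $U_{\tau_1}$. For $\tau\le\tau_1$, replace the subtracted element of $Z_{\tau_1}$ by an element $\kappa\in Z_\tau$ with the same restriction to the $I_j^{\tau_0}$. Then
$$\sum_j\|(f_j-\kappa_j)'\|^2_{L^2(I_j^{\tau_0})}\le C_{\tau_1}E^{U_\tau}(f).$$
Extend each $f_j-\kappa_j$ continuously by constants outside $I_j^\tau$, and let $F$ be the sum. By (3), $F\in\mathcal A$, and $F=f$ on $U_\tau$.

On a cap of $x_j$, the $j$-th component is constant and every other $x_i$ lies in $I_i^{\tau_0}$. By (3), the energy in the caps is at most $C'_{\tau_1}\,\omega(\mathcal X\setminus U_\tau)E^{U_\tau}(f)$. Let $\tau\to0$. ∎

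### A.2 Completion of the Proof

(i) Choose $U\supset\mathcal K$. For smooth additive functions, the inequality follows from Lemma A.2 and $|g(s)-g(t)|^2\le|s-t|\,\|g'\|_{L^2}^2$. It implies $\sup_U|F|\le C\|F\|_{H^1(\mathcal X)}$, so it passes to the closure.

(ii) By (i) and the Poincaré inequality, $\gamma E(F)+l^{-1}\sum_iF(z_i)^2$ is equivalent to the squared $H^1$ norm on $\mathcal A$. Hence $J$ has a unique minimizer, characterized by
$$E(f_*,\cdot)=\mu_*:=\frac1{\gamma l}\sum_i(y_i-f_*(z_i))\,\delta_{z_i}\quad\text{on }\mathcal A. \tag{4}$$
If $f_*$ were constant, testing with functions of $x_1$ would force every residual to vanish. All labels would then be equal.

(iii) A point has zero capacity in dimension at least two, and the smooth cutoffs showing this can be taken radial and constant near the point. Near a pole, Morse coordinates give $|x_j-a_j^\pm|=|v|^2$. The extremum is attained only there, so small radial cutoffs are functions of $x_j$.

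Near a regular value, the pair $(x_i,x_j)$ has bounded density. Planar cutoffs therefore pull back to functions of small $H^1$ norm. ∎

### A.3 Genericity of Assumption 3.1

The first condition is standard Morse genericity. For the second, apply Thom's jet transversality theorem to each pair $(x_i,x_j)$. Every interior level set separates $M$, so it is infinite and has regular points.

If $\dim M\ge3$, the condition $dx_i\wedge dx_j=0$ has codimension at least $\dim M-1$. Generically it holds on a countable union of curves and points, which is null in the regular part of each level set.

If $\dim M=2$, consider the condition that $x_i$ has a degenerate critical point along a regular level curve of $x_j$. It has codimension two in the space of 2-jets, so generically it holds at countably many points. Nondegenerate critical points are isolated. Each regular level curve thus contains only countably many tangencies.

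## Appendix B. Proof of Theorem 3.5(a) and (d)

For $V=U$ or $V=\mathcal X$, put
$$\bar E^V(F)=h^{-d-2}\iint_{V\times V}W(x,y)(F(x)-F(y))^2\rho(x)\rho(y)\,dx\,dy .$$
We use three standard facts, for small $h$.

- **(F1)** Uniformly in $x\in V$, $\int_VW(x,y)dy\asymp h^d$ and $\int_VW(x,y)|x-y|^kdy\le C_kh^{d+k}$.
- **(F2)** $\bar E^{\mathcal X}(F)\le C\|F\|_{H^1(\mathcal X)}^2$, and $\bar E^V(F)\to E^V(F)$ for smooth $F$. These follow from the translation estimate in charts and from Taylor expansion.
- **(F3)** For $G\in C_c^\infty(M\times\mathbb R^q)$, uniformly in $x$,
$$h^{-d}\int W(x,y)G(y)dy=\pi^{d/2}G(x)+\tfrac{\sigma h^2}{2}(\operatorname{div}\nabla G+c_MG)(x)+o(h^2),$$
where the function $c_M$ depends only on the embedding (Coifman and Lafon, 2006).

Fix $U$. For a batch $B$ of $b\ge2$ sample points, define $E_B$ like $E_n$, with normalization $b(b-1)$ and using only pairs of points of $B$ that lie in $U$. Thus $\mathbb EE_B=\bar E^U$. Set
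$$Q_\lambda=\bar E^U+\lambda R,\qquad Q_{B,\lambda}=E_B+\lambda R .$$
Denote the dual norms on $\mathcal H^*$ by $\|\cdot\|_\lambda$ and $\|\cdot\|_{B,\lambda}$.

For $\lambda\le1/2$, define $D=D(\lambda)$ by $\Psi(D)=1/\lambda$. Then $D\ge1$, and $Dh\ge1$ if $m=1$. Also
$$\Psi(sD)\le s^{2m}\Psi(D)\qquad(s\ge1). \tag{5}$$
Hence $\lambda\Lambda_n\to\infty$ implies $D/N\to0$ and $Dh^2\to0$.

### B.1 Population Regularity

**Lemma B.1.** *Let $\lambda\le1/2$ and $Q_\lambda(f)\le1$. For $x,y\in U$ and $r=|x-y|$,*
$$|f(x)-f(y)|^2\le C\big(\min\{r,Dr^2\}+Dh^2\big). \tag{6}$$
*Moreover, there are a constant $c$ and a tuple $g$ with*
$$\|g\|_{H^1}\le C,\qquad \sup_U|Sf-c-Sg|^2\le C(h+Dh^2). \tag{7}$$

*Proof.* Take $F$ and $f^\circ$ from Lemma A.2. Put
$$G(x)=\int_Uk_h(x,y)F(y)dy,\qquad k_h(x,y)=\frac{W(x,y)}{\int_UW(x,y')dy'} .$$
By (F1), $|\nabla_xk_h|\le Ch^{-d-1}(1+|x-y|/h)W$. Also $\nabla G(x)=\int_U\nabla_xk_h(x,y)(F(y)-F(x))dy$. Cauchy–Schwarz gives $\|\nabla G\|_{L^2}\le C$ and $\|F-G\|_{L^2}\le Ch$. Since $F$ has mean zero, the Poincaré inequality gives $\|F\|_{L^2}+\|G\|_{H^1}\le C$. Therefore
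$$f^\circ=g+e,\qquad g=AG-Kf^\circ,\qquad e=A(F-G),$$
with $\|g\|_{H^1}\le C$ and $\|e\|_{L^2}\le Ch$. We also have $\lambda\|f^\circ\|_{H^m}^2\le C$.

Extend $f_j^\circ$ to a function $\varphi$ on $\mathbb R$, using one extension operator bounded on $L^2$, $H^1$ and $H^m$. The three bounds give
$$\int|\hat\varphi(\xi)|^2\Omega(\xi)\,d\xi\le C,\qquad \Omega(\xi)=\min\{\xi^2,h^{-2}\}+\lambda\xi^{2m}.$$
For $|s-t|\le r$, Cauchy–Schwarz yields
$$|\varphi(s)-\varphi(t)|^2\le C\int\frac{\min\{1,r^2\xi^2\}}{\Omega(\xi)}\,d\xi .$$
On $|\xi|\le D$, use $1/\Omega\le\xi^{-2}+h^2$. This part is bounded by the right side of (6). On $|\xi|>D$ there are two cases.

- If $Dh\ge1$, then $1/\lambda\le2h^2D^{2m}$, and the contribution is at most $CDh^2$.
- If $Dh<1$, then $m\ge2$ and $1/\lambda\le2D^{2m-2}$. So $1/\Omega\le2D^2\xi^{-4}$, and the contribution is at most $C\min\{r,Dr^2\}$.

Summing over $j$ proves (6).

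It follows that $|e_j(s)-e_j(t)|^2\le C(h+Dh^2)$ for $|s-t|\le h$. Average over an interval of length $h$ and use $\|e_j\|_{L^2}\le Ch$. This gives $\|e_j\|_\infty^2\le C(h+Dh^2)$, which proves (7). ∎

### B.2 Sampling Bounds

Let $\varepsilon(b,\lambda)=D(\lambda)\big(b^{-2}h^{-d}+h^2\big)$.

**Lemma B.2.** *For $\lambda\le1/2$ and deterministic $w\in\mathcal H$, the functional $\xi_B=E_B(w,\cdot)-\bar E^U(w,\cdot)$ satisfies*
$$\mathbb E\|\xi_B\|_\lambda^2\le C\,\varepsilon(b,\lambda)\,\bar E^U(w).$$

*Proof.* The functional $\xi_B$ is a centered Hilbert-valued U-statistic with kernel
$$H(x,y)=h^{-d-2}\,1_U(x)1_U(y)\,W(x,y)(w(x)-w(y))(\delta_x-\delta_y).$$
By (6), $\|\delta_x-\delta_y\|_\lambda^2\le CD(|x-y|^2+h^2)$ on $U$. Since $W\cdot(|x-y|^2+h^2)\le Ch^2$,
$$\mathbb E\|H(X_1,X_2)\|_\lambda^2\le CDh^{-d}\bar E^U(w).$$
Cauchy–Schwarz in $X_2$ and (F1) give
$$\mathbb E\big\|\mathbb E[H(X_1,X_2)\mid X_1]\big\|_\lambda^2\le CD\bar E^U(w).$$
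Hoeffding's variance formula bounds $\mathbb E\|\xi_B\|_\lambda^2$ by $CD(b^{-2}h^{-d}+b^{-1})\bar E^U(w)$. Finally, $b^{-1}\le b^{-2}h^{-d}+h^d$ and $h^d\le h^2$. ∎

**Lemma B.3.** *There are $\varepsilon_0,C_0>0$ such that, if $\lambda\le1/2$ and $\varepsilon(b,\lambda)\le\varepsilon_0$, every deterministic $v\in\mathcal H^*$ satisfies*
$$\mathbb E\|v\|_{B,\lambda}^2\le C_0\|v\|_\lambda^2 .$$

*Proof.* For any $b\ge2$ and $\lambda>0$, let $\kappa(b,\lambda)$ be the best constant in this inequality. By (F2) and (3), $\bar E^U\le C_1R$. Thus $\kappa(b,\lambda)\le1+C_1/\lambda$.

Take $\varepsilon_0\le1/16$, which forces $b\ge4$. Choose disjoint sub-batches $B_1,B_2$ of size $b'=\lfloor b/2\rfloor\ge b/3$. Then $E_{B_i}\le10E_B$. Write $v=Q_\lambda(w,\cdot)$, so that $Q_\lambda(w)=\|v\|_\lambda^2$ and
$$v=Q_{B_1,\lambda}(w,\cdot)-\xi_{B_1}.$$
The first term has squared $\|\cdot\|_{B,\lambda}$ norm at most $10Q_{B_1,\lambda}(w)$, whose expectation is $10\|v\|_\lambda^2$.

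For the second term, let $\theta=9^{2m}$. We have $Q_{B_2,\theta\lambda}\le\theta Q_{B,\lambda}$ and $\|\cdot\|_{\theta\lambda}\le\|\cdot\|_\lambda$. Independence of the two batches gives
$$\mathbb E\|\xi_{B_1}\|_{B,\lambda}^2\le\theta\,\kappa(b',\theta\lambda)\,\mathbb E\|\xi_{B_1}\|_\lambda^2 .$$
Since $\varepsilon(b',\lambda)\le9\varepsilon(b,\lambda)$, Lemma B.2 yields
$$\kappa(b,\lambda)\le20+C_2\,\varepsilon(b,\lambda)\,\kappa(b',\theta\lambda).$$

If $\theta\lambda>1/2$, then $\kappa(b',\theta\lambda)\le1+2C_1$. Otherwise (5) gives $D(\theta\lambda)\le D(\lambda)/9$, so $\varepsilon(b',\theta\lambda)\le\varepsilon(b,\lambda)$. Choose $\varepsilon_0$ with $C_2\varepsilon_0\le1/2$. Induction on $b$ proves the claim with $C_0=\max\{40,1+2C_1\}$. ∎

### B.3 Convergence of Near-minimizers

For a finitely supported signed measure $\mu$ on $\mathcal X^\circ$ with total mass zero, define
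$$\|\mu\|=\sup\{\mu(F):F\in\mathcal A,\ E(F)\le1\}.$$
This is finite by Theorem 3.3.

**Lemma B.4.** *Suppose $\lambda\Lambda_n\to\infty$. Let $f_n\in\mathcal H$ be random, with $E_n(f_n)+\lambda R(f_n)=O_P(1)$. Then*
$$E_n(f_n)\ge2\mu(f_n)-\|\mu\|^2-o_P(1).$$

*Proof.* **Step 1: Representing $\mu$.** Fix $\eta\in(0,1/2)$. Choose $U\supset\operatorname{supp}\mu$ as in Lemma A.3. On smooth additive functions, $\mu$ then has squared dual norm at most $(1+\eta)\|\mu\|^2$ with respect to $E^U$. By the Riesz theorem and density, for every $\eta'>0$ there is a smooth additive $w$ such that
$$E^U(w)\le(1+\eta)\|\mu\|^2,\qquad |\mu(Sg)-E^U(w,Sg)|\le\eta'\|g\|_{H^1} \tag{8}$$
for all $H^1$ tuples $g$.

**Step 2: Passing to bandwidth $h$.** Let $\zeta_n=\mu-\bar E^U(w,\cdot)$. We claim that
$$\limsup_n\|\zeta_n\|_\lambda\le C\eta', \tag{9}$$
with $C$ independent of $w$ and $\eta'$.

Let $Q_\lambda(f)\le1$, and take $c,g$ from (7). Choose a smooth $\tilde\rho$, compactly supported inside $U$, with $0\le\tilde\rho\le1+\max\rho$. By Cauchy–Schwarz and (F1), replacing $\rho$ by $\tilde\rho$ changes each of $\bar E^U(w,f)$ and $E^U(w,Sg)$ by at most $C_w\|\rho-\tilde\rho\|_{L^2(U)}$.

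After this replacement, the first form equals $\int_U(Sf-c)\,T_h$, where
$$T_h(x)=2h^{-d-2}\tilde\rho(x)\int W(x,y)(w(x)-w(y))\tilde\rho(y)\,dy .$$
By (F3), $T_h\to-\sigma\operatorname{div}(\tilde\rho^2\nabla w)$ uniformly. By (7) and integration by parts, the first form is therefore $\sigma\int\tilde\rho^2\nabla w\cdot\nabla Sg+o(1)$, uniformly in $f$. Likewise, $\mu(f)=\mu(Sg)+o(1)$. Letting $\tilde\rho\to\rho$ in $L^2(U)$ and using (8) proves (9).

**Step 3: Passing to the graph.** Split the sample into $B_2$, of size $\lceil\eta n\rceil$, and its complement $B_1$. Then
$$\mu=E_{B_1}(w,\cdot)-\xi_{B_1}+\zeta_n .$$
Lemma B.2 gives $\mathbb E\|\xi_{B_1}\|_\lambda^2\to0$. Lemma B.3, applied conditionally on $B_1$, gives $\|\xi_{B_1}\|_{B_2,\lambda}=o_P(1)$. Since $Q_{B_2,\lambda}(f_n)=O_P(1)$, we obtain $\xi_{B_1}(f_n)=o_P(1)$. Also $\xi_{B_1}(w)=o_P(1)$, so $E_{B_1}(w)\to E^U(w)$ in probability by (F2).

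Now use $2E_{B_1}(w,f_n)\le E_{B_1}(w)+E_{B_1}(f_n)$ to get
$$2\mu(f_n)\le(1+\eta)\|\mu\|^2+(1-\eta)^{-2}E_n(f_n)+2|\zeta_n(f_n)|+o_P(1).$$
For the full sample $B$, we have $|\zeta_n(f_n)|\le\|\zeta_n\|_{B,\lambda}(E_n(f_n)+\lambda R(f_n))^{1/2}$. By (9) and Lemma B.3, $\limsup\mathbb E\|\zeta_n\|_{B,\lambda}^2\le C\eta'^2$. Let $\eta'\to0$ and then $\eta\to0$. ∎

**Proposition B.5.** *Suppose $\lambda\Lambda_n\to\infty$. Let $f_n\in\mathcal H$ be random, with*
$$\lambda R(f_n)=O_P(1),\qquad \mathcal L(f_n)+\gamma E_n(f_n)\le J(f_*)+o_P(1).$$
*Then $f_n(x^{(n)})\to f_*(x)$ in probability whenever $x^{(n)}\to x\in\mathcal X^\circ$.*

*Proof.* Let $\mu'=\delta_x-\delta_{z_1}$ and $s\in\mathbb R$. By (4), $\mu_*$ has mass zero, $\mu_*(f_*)=E(f_*)$, and
$$\|\mu_*+s\mu'\|^2=E(f_*)+2s\mu'(f_*)+s^2\|\mu'\|^2 .$$
Apply Lemma B.4 to $\mu_*+s\mu'$, and expand $\mathcal L$ around $f_*$. The terms containing $\mu_*(f_n-f_*)$ cancel, leaving
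$$\frac1l\sum_i(f_n-f_*)^2(z_i)+2\gamma s\,\mu'(f_n-f_*)\le\gamma s^2\|\mu'\|^2+o_P(1).$$
Taking $s=0$ gives convergence at the labels. Taking small $s$ of either sign gives convergence at $x$.

Finally, choose $U$ containing a neighborhood of $x$ in $\mathcal X$. By (6), $\|\delta_{x^{(n)}}-\delta_x\|_\lambda\to0$. Lemma B.3 then gives $f_n(x^{(n)})-f_n(x)=o_P(1)$. ∎

*Proof of Theorem 3.5(a).* The hypothesis implies $N\to\infty$. For smooth additive $u$, Hoeffding's formula and (F1) give $\operatorname{Var}E_n(u)=O(1/N+1/n)$. Hence $J_n(u)\to J(u)$ in probability. By density, $\min J_n\le J(f_*)+o_P(1)$, so Proposition B.5 applies. ∎

*Proof of Theorem 3.5(d).* Here $\Lambda_n\to\infty$, so $\nu=N$ for large $n$. By (5), a sufficiently large constant multiple $\lambda'$ of $\lambda$ satisfies $\varepsilon(n,\lambda')\le\varepsilon_0$ and $D(\lambda')\le N$. In particular, $D(\lambda')h^2\to0$. Moreover, $E_n(\hat f_n)+\lambda'R(\hat f_n)$ is bounded, because $J_n(\hat f_n)\le\mathcal L(0)$. The last paragraph of the proof of Proposition B.5 applies with $\lambda'$. ∎

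## Appendix C. Proof of Theorem 3.5(b) and (c)

Every subsequence has a further subsequence on which either $Nh^2$ is bounded away from zero or $Nh^2\to0$. It suffices to work on such a subsequence.

**Lemma C.1.** *For each $\eta>0$ there are random smooth functions $v_n$ of $x_1$ such that, for large $n$,*
$$\mathcal L(v_n)=0,\qquad \mathbb EE_n(v_n)\le\eta,\qquad R(v_n)\le C_\eta\Lambda_n .$$

*Proof.* Fix $\phi\in C_c^\infty(-1,1)$ with $\phi(0)=1$. The density of $x_1$ is bounded near every regular value.

**Case 1: $Nh^2$ is bounded away from zero.** Put $\delta=\epsilon h^2$ and $v_n(t)=\sum_iy_i\phi((t-t_i)/\delta)$. For large $n$ this interpolates the labels. By (F1),
$$\mathbb EE_n(v_n)\le Ch^{-2}\int_{\mathcal X}v_n^2\rho\le C\epsilon .$$
Since $\nu\asymp h^{-2}$, we have $R(v_n)\le C\delta^{1-2m}\le C_\epsilon\Lambda_n$. Choose $\epsilon$ small.

**Case 2: $Nh^2\to0$.** Then $nh^d=(Nh^d)^{1/2}\to0$, and $\nu=\max\{1,N\}$ for large $n$.

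Choose a smooth $u$ with $u(t_i)=y_i$, such that $T=\operatorname{supp}u'$ avoids the $t_i$ and the finitely many critical values of $x_1$. Fix $L\ge1$. Take $\epsilon<1$ so small that the closed $3\epsilon$-neighborhood of $T$ still avoids these points. Put $\delta=\epsilon/\nu$, and take $n$ large enough that $Lh<\epsilon$.

Consider a pair of sample points with first coordinates $s,s'$, ordered by sample index. Call it

- *short* if the points are within distance $Lh$;
- *active* if it is short and $u(s)\ne u(s')$;
- *good* if it is active and no endpoint of another short pair has first coordinate within $2\delta$ of $s$ or $s'$.

For each good pair, define the correction
$$g_{s,s'}(t)=(u(t)-u(s'))\,\phi((t-s)/\delta).$$
Let $g$ be the sum of these corrections, and set $v_n=u-g$.

The coordinates of an active pair lie within $Lh$ of $T$. So the corrections vanish at the $t_i$, and $\mathcal L(v_n)=0$. Their supports are disjoint, there are at most $C/\delta$ of them, and their $k$-th derivatives are bounded by $C(\delta+Lh)\delta^{-k}$. Hence
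$$R(v_n)\le C+C(\delta+Lh)^2\delta^{-2m}\le C_{L,\epsilon}\Lambda_n .$$

It remains to bound the graph energy, pair by pair.

*Good pairs* contribute nothing, because $v_n(s)=u(s')=v_n(s')$.

*Other short pairs* have $g=0$ at both endpoints. Their increment is zero unless they are active, and is then at most $CLh$. Condition on the two points of an active pair. Another short pair shares one of its vertices with probability at most $Cn(Lh)^d$. A disjoint short pair has an endpoint with first coordinate within $2\delta$ of $s$ or $s'$ with probability at most $Cn^2\delta(Lh)^d\le CL^d\epsilon$. The expected contribution of these pairs is therefore at most $CL^{2d+2}(\epsilon+nh^d)$.

*Long pairs* have length $r>Lh$. Write
$$g_{s,s'}(t)=(u(t)-u(s))\phi((t-s)/\delta)+(u(s)-u(s'))\phi((t-s)/\delta).$$
The first term is $C$-Lipschitz and the second is bounded by $CLh$, with $C$ independent of $L$ and $\epsilon$. Since the supports are disjoint, the increment of $v_n$ is at most $Cr$. Here $W\le e^{-L^2/2}W^{1/2}$, so by (F1) the expected contribution is at most $Ce^{-L^2/2}$.

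Choose $L$ large, then $\epsilon$ small, then $n$ large. ∎

*Proof of Theorem 3.5(c).* The lemma gives $\mathbb E\min J_n\le\gamma\eta+C_\eta\lambda\Lambda_n$ for large $n$. Let $n\to\infty$ and then $\eta\to0$. ∎

*Proof of Theorem 3.5(b).* Pass to a subsequence on which $\lambda\Lambda_n$ is bounded. Put $J_*=J(f_*)>0$ and apply the lemma with $\eta=J_*/(2\gamma)$. For smooth additive $w$ and $s\in(0,1)$, test $J_n$ with $(1-s)w+sv_n$. Use convexity of $\mathcal L+\gamma E_n$, together with
$$R((1-s)w+sv_n)\le2R(w)+2s^2R(v_n).$$
This gives
$$\limsup\mathbb E\min J_n\le(1-s)J(w)+sJ_*/2+Cs^2,$$
with $C$ independent of $w$. Taking the infimum over $w$ and then $s$ small, we get $\limsup\mathbb E\min J_n<J_*$.

On the other hand, differentiating $t\mapsto J_n(t\hat f_n)$ and $t\mapsto J(tf_*)$ at $t=1$ gives
$$\min J_n=\frac1l\sum_iy_i(y_i-\hat f_n(z_i)),\qquad J_*=\frac1l\sum_iy_i(y_i-f_*(z_i)).$$
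Since $0\le\min J_n\le\mathcal L(0)$, convergence of the fitted values in probability would imply $\mathbb E\min J_n\to J_*$. This is a contradiction. ∎

## Appendix D. Proof of Corollary 3.7

Set $\lambda=\lambda_1^2/n$. Translates of $k$ are bounded in $H^m(I)$, so $\|f_j\|_{H^m}\le C\sqrt n\,\|\alpha^{(j)}\|_2$. Comparison with $\alpha=0$ gives $\lambda R(\tilde f_n)\le C$.

The graph term in (2) equals $\gamma E_n(f)$ plus a nonnegative contribution from pairs containing a labeled point. By (F1), that contribution is at most $\operatorname{Lip}(f)^2\,o_P(1)$, uniformly in $f$. Similarly, $E_n(f)\le\operatorname{Lip}(f)^2\,O_P(1)$.

Given continuous functions $\psi_j$, take the coefficient $\psi_j(x_j(X_i))/n$ at each unlabeled point and zero at the labels. The group penalty is then $O(\sqrt\lambda)$. By the law of large numbers in $H^2(I)$, the components converge in $C^1(I)$, in probability, to
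$$u_j=\int k(s,\cdot)\,\psi_j(s)\,d\rho_j(s),$$
where $\rho_j$ is the law of $x_j$.

Such functions are dense in $C^1(I)$. Indeed, a functional annihilating them is a compactly supported distribution whose Gaussian convolution vanishes on an interval. The convolution is analytic, so it vanishes everywhere. Taking Fourier transforms shows that the distribution is zero.

Since $N\to\infty$, the minimum of (2) is thus at most $J(f_*)+o_P(1)$. Proposition B.5 proves convergence. For $h=n^{-a}$ with $0<a<2/d$, the quantity $\nu$ grows as a positive power of $n$. The hypothesis then holds for large $m$.

If $a>2/d$, then $N\to0$. For each $L$, with probability tending to one, no pair is within distance $Lh$. The long-pair estimate of Appendix C then gives $E_n(f)\le\operatorname{Lip}(f)^2\,o_P(1)$. Approximating a smooth interpolant as above shows that $\mathcal L(\tilde f_n)\to0$ in probability. But $f_*$ is nonconstant, so (4) gives $\mathcal L(f_*)>0$. Hence $\tilde f_n$ does not converge to $f_*$. ∎
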